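\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}

\title{Factor Graph Neural Networks Represent Max-Product:\\ A Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor graph neural networks (FGNN) extend graph neural networks to higher order dependencies. Zhang, Wu and Lee showed that they can reproduce Max-Product Belief Propagation exactly. Their proof decomposes each potential into rank-1 tensors and then makes the max aggregators imitate sums. We give a proof that needs neither step. A Max-Product iteration is a monotone map, and a maximum of lower bounds is exact wherever one of them is exact. It is therefore enough for the nodes to pool lower bounds on the state of the algorithm. Apart from reading the input and the output, the resulting network uses no edge features and treats all nodes of one kind alike. It performs $k$ iterations in $k$ layers, for both tabular and low rank potentials.
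\end{abstract}

\section{Introduction}

A common way to justify a structured neural network is to show that it contains a classical algorithm as a special case. For the factor graph neural network (FGNN) of Zhang, Wu and Lee \cite{zwl19}, that algorithm is Max-Product Belief Propagation. Their main theorem states that $k$ iterations are computed exactly by one preprocessing layer, $k$ further FGNN layers and a linear layer. The network may be exponentially large in the order of the factors, but it has moderate size when each potential is a maximum of few rank-1 tensors.

The obstacle is that Max-Product adds contributions over the neighbors of a node, whereas an FGNN can only take their maximum. The proof in \cite{zwl19} has five ingredients:
\begin{enumerate}\itemsep0pt
\item a tensor decomposition of the potentials, and a layer that computes it;
\item edge dependent matrices that recover sums from maxima, used twice per iteration;
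\item extra channels in which each node preserves its own potential;
\item a shift that makes all log-potentials non-negative;
\item a ReLU network for the maximum of several numbers.
\end{enumerate}

In this paper we keep only the last ingredient, which is a one-line identity. Let $T$ be one iteration of Max-Product, acting on the vector of all potentials and messages. We show that the variable features $f_i$ and factor features $g_c$ can simply be updated by
\[
 f_i\leftarrow\max_{c\text{ adjacent to }i}T(g_c),\qquad
 g_c\leftarrow\max_{i\text{ adjacent to }c}f_i .
\]
A node may hold wrong values for distant parts of the graph. Since $T$ is monotone, these values are always too small, so the aggregator discards them whenever a correct value is present.

This gives the theorem of \cite{zwl19}, including the low rank case, without the preprocessing layer. The features are as long as the list of all potentials and messages. For readers who want a network whose size does not grow with the graph, we also give a short variant with that property.

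\section{Background}

\subsection{Probabilistic Graphical Model and Max-Product}

Let $(\mathcal V,\mathcal C,\Ecal)$ be a finite factor graph. We write $s(c)$ for the set of variables adjacent to factor $c$, and $c\ni i$ for $i\in s(c)$. Every node has a neighbor, as the FGNN aggregators require. Each variable has at most $d$ states, numbered from $1$, and lies in at most $\Delta$ factors. Each factor has at most $r$ variables. Real valued log-potentials $\theta_i$ and $\theta_c$ define the distribution $p(\mathbf x)\propto\exp[\sum_i\theta_i(x_i)+\sum_c\theta_c(\mathbf x_c)]$.

Max-Product starts from the messages $m_{c\to i}=0$ and repeatedly replaces all of them by
\begin{equation}\label{eq:mp}
 m'_{c\to i}(x_i)=\max_{\mathbf x_c\setminus x_i}\Big[\theta_c(\mathbf x_c)+\sum_{j\in s(c)\setminus\{i\}}n_{j\to c}(x_j)\Big].
\end{equation}
Its outputs are the beliefs $b_i=\theta_i+\sum_{c\ni i}m_{c\to i}$. The version in \cite{zwl19} takes $n_{j\to c}=b_j$. The textbook version takes $n_{j\to c}=\theta_j+\sum_{c'\ni j,\,c'\ne c}m_{c'\to j}$. Everything below applies to both.

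A factor potential may be given as a table. It may also be given in the low rank form $\theta_c(\mathbf x_c)=\max_{z}\sum_{j\in s(c)}\psi_{cj}(x_j,z)$, where $z$ takes at most $R$ values. In that case, exchanging the maxima turns \eqref{eq:mp} into
\begin{equation}\label{eq:lowrank}
 m'_{c\to i}(x_i)=\max_{z}\Big[\psi_{ci}(x_i,z)+\sum_{j\in s(c)\setminus\{i\}}\max_{x_j}\big(\psi_{cj}(x_j,z)+n_{j\to c}(x_j)\big)\Big].
\end{equation}
We identify a potential with its vector of \emph{parameters}, which are the table entries or the values $\psi_{cj}(x_j,z)$. We never convert one form into the other.

\subsection{Related Works}

The closest work is \cite{zwl19}, whose decomposition step builds on Kohli and Kumar \cite{kk10}. Its later versions \cite{zwl20,zdwsl23} also reach Max-Product through a tensor decomposition. From \cite{zwl19} we take equation \eqref{eq:lowrank}, the one-hot edge features and the standard ReLU formula for a maximum. Our input module writes different potentials in different coordinates, an idea that appears there as Lemma~6.

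Marra, Diligenti and Giannini \cite{mdg21} prove a related result for Relational Reasoning Networks. Their construction passes an ordered list of features to each factor and uses sum aggregation at the variables, so the obstacle above does not arise. Belief Propagation Neural Networks \cite{kuck20} build the belief propagation updates into the architecture.

Using monotonicity to control local estimates of a global vector is classical in distributed dynamic programming \cite{ber82}. Merging copies of a state by their least upper bound is standard for replicated data types \cite{spbz11}. Monotone graph neural networks with max aggregation have been related to Datalog \cite{tgmk23}. We are not aware of an earlier use of these ideas to prove the FGNN theorem.

\section{Max-Product as Pooling of Lower Bounds}

We first recall the FGNN layer, and then choose its parameters.

\subsection{Factor Graph Neural Network}

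An FGNN layer \cite{zwl19} acts on variable features $f_i$ and factor features $g_c$, given edge features $t_{ci}$. It applies a Variable-to-Factor (VF) module and then a Factor-to-Variable (FV) module:\footnote{The pseudocode in \cite{zwl19} writes $g_c$ in the FV module. Its text and its layer count use the updated $\tilde g_c$, and so do we. If the two modules are run simultaneously, the construction of Theorem~\ref{thm:main} works with one module per layer, since no module after the first reads the feature that it overwrites.}
\begin{equation}\label{eq:fgnn}
 \tilde g_c=\max_{i\in s(c)}\Qcal_{\rm VF}(t_{ci})\,\Mcal_{\rm VF}([g_c,f_i]),\qquad
 \tilde f_i=\max_{c\ni i}\Qcal_{\rm FV}(t_{ci})\,\Mcal_{\rm FV}([\tilde g_c,f_i]).
\end{equation}
Each $\Mcal$ is a ReLU network that outputs a vector, and each $\Qcal$ is a network that outputs a matrix. Both are shared by all edges. Maxima and inequalities between vectors are coordinatewise.

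The inputs are $f_i=\theta_i$ and $g_c=\theta_c$, padded to common lengths. As in the proof in \cite{zwl19}, the $t_{ci}$ are distinct one-hot vectors. A linear $\Qcal$ can then assign any chosen matrix to each edge.

\subsection{FGNN for Max-Product by Monotonicity}

We observe that an iteration is a monotone ReLU network. We deduce that max pooling keeps every factor exact on the data it needs. We then attach an input and an output.

\paragraph{The iteration map}
A \emph{state} $u$ is a real vector listing the parameters of all potentials and the entries of all messages $m_{c\to i}$. Let $T(u)$ be the state with the same potentials and with the messages updated by \eqref{eq:mp} or \eqref{eq:lowrank}. Let $u^0$ hold the given potentials and zero messages, so that $u^k=T^k(u^0)$ is the state after $k$ iterations.

We measure size by a bound $W$ on the cost of one iteration. Put $W=|\Ecal|(d\Delta+rd^r)$ for tables and $W=|\Ecal|(d\Delta+rdR)$ for low rank potentials. If both forms occur, take the larger value.

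\begin{lemma}\label{lem:T}
If $v\le u$ then $T(v)\le T(u)$. Moreover, $T$ is computed exactly by a ReLU network of width $O(W)$ and depth $O(\log W)$.
\end{lemma}

The lemma and the two propositions below are proved in Appendix~\ref{app}.

\paragraph{Pooling lower bounds}
Call a state $v$ a \emph{$c$-estimate} of $u$ if $v\le u$, with equality on $\theta_c$ and, for every $j\in s(c)$, on $\theta_j$ and all messages into $j$. These coordinates determine the new messages out of $c$. The next statement is the core of the proof.

\begin{proposition}\label{prop:step}
Suppose that $g_c$ is a $c$-estimate of $u$ for every factor $c$, and put
\begin{equation}\label{eq:pool}
 f_i=\max_{c\ni i}T(g_c),\qquad g'_c=\max_{i\in s(c)}f_i .
\end{equation}
Then $f_i$ agrees with $T(u)$ on $\theta_i$ and on all messages into $i$, and $g'_c$ is a $c$-estimate of $T(u)$.
\end{proposition}

Both formulas in \eqref{eq:pool} are modules of the form \eqref{eq:fgnn} in which $\Qcal$ is the identity matrix. In the FV module, $\Mcal$ applies the network of Lemma~\ref{lem:T} to the factor feature. In the VF module, $\Mcal$ returns the variable feature. We stack $k$ layers of these modules and change only the first and the last module.

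\paragraph{Input}
Let $\beta$ be a lower bound on the parameters of all potentials. In the first VF module, let $\Mcal$ return $[g_c,f_i,1]$. Let $\Qcal(t_{ci})$ be the linear map that copies $\theta_c$ and $\theta_i$ to their places in a state, writes $\beta$ in all other potential coordinates, and sets all messages to zero. Each of these states is at most $u^0$. Their maximum over $i\in s(c)$ is exact on $\theta_c$, on each $\theta_i$ with $i\in s(c)$, and on all messages. It is therefore a $c$-estimate of $u^0$.

\paragraph{Output}
By Proposition~\ref{prop:step} and induction, the $k$th FV module produces a vector $f_i$ that agrees with $u^k$ on $\theta_i$ and on the messages into $i$. In this module, replace the identity matrix by the diagonal $0/1$ matrix that keeps exactly those coordinates. The matrix depends only on $i$, so its only effect is to set the other coordinates of $f_i$ to zero. Now apply at every variable the same linear layer, whose output number $x$ is the sum of all coordinates of the form $\theta_j(x)$ or $m_{c\to j}(x)$. At variable $i$ only the terms with $j=i$ remain, and their sum is $b_i(x)$. We have obtained the main theorem.

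\begin{theorem}\label{thm:main}
Fix a factor graph with its state spaces and the form of each potential, an integer $k\ge1$ and a real number $\beta$. There is an FGNN with $k$ layers and a final linear layer that, for all potentials with parameters at least $\beta$, outputs at every variable its exact belief after $k$ iterations of Max-Product. The features have length $O(W)$, the networks $\Mcal$ have width $O(W)$ and depth $O(\log W)$, and the networks $\Qcal$ are linear.
\end{theorem}

Every model has a valid $\beta$. Alternatively, one may first shift the parameters of each potential by a constant to make them non-negative, as is done in \cite{zwl19}. This changes each belief only by an additive constant, and the single network with $\beta=0$ then serves all models on the graph. For low rank potentials, the size of a layer is polynomial in $d$, $R$ and the size of the graph.

\paragraph{A network independent of the graph}
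Theorem~\ref{thm:main} completes the proof. If short features are wanted, each node can store only the values that it needs. The price is to number the edges at each node and to use $\Qcal$ in every module, placing blocks as in \cite[Lemma~6]{zwl19}. No decomposition is needed here either.

\begin{proposition}\label{prop:local}
Suppose that all parameters are non-negative, and that the factors are all tables or all of low rank form. Let $t_{ci}$ be the one-hot code of $(p,q)$, where $i$ is the $p$th neighbor of $c$ and $c$ is the $q$th neighbor of $i$. With suitably padded inputs, the beliefs after $k$ iterations are computed exactly by $k$ copies of one FGNN layer and a linear layer. For each version of Max-Product, these layers depend only on $d$, $r$, $\Delta$ and, in the low rank case, $R$. Their size is polynomial in $r,\Delta,d^r$ for tables and in $r,\Delta,d,R$ in the low rank case.
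\end{proposition}

\section{Conclusion}

An FGNN can run Max-Product because the iteration is monotone and local, and because max aggregation merges lower bounds. The proof needs no tensor decomposition, and the aggregators never have to imitate sums. The particular update formula plays almost no part, which is why one argument covers both versions of the algorithm and both forms of the potentials.

\appendix
\begin{center}\Large\textbf{Supplementary File}\end{center}

\section{Proof of propositions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Every coordinate of $T(u)$ is built from coordinates of $u$ by sums and maxima of two numbers. Both operations are monotone, so $T$ is monotone. Sums are linear, and with $\sigma=\mathrm{ReLU}$ we have
\[
 b=\sigma(b)-\sigma(-b),\qquad \max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b).
\]
Hence $T$ is a ReLU network, with one hidden layer per level of operations and at most three units for each value computed or carried.

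For the size, a state has $O(W)$ coordinates. On each edge, $n_{i\to c}$ takes at most $d\Delta$ operations, and $m'_{c\to i}$ takes at most $rd^r$ by \eqref{eq:mp} or $2rdR$ by \eqref{eq:lowrank}. So there are $O(W)$ values in total. Each formula nests a bounded number of sums and maxima, each with $O(W)$ terms. Balanced binary trees therefore give $O(\log W)$ levels.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By monotonicity, $T(g_c)\le T(u)$ for every $c$. Hence every $f_i$ and $g'_c$ is at most $T(u)$, and each maximum in \eqref{eq:pool} agrees with $T(u)$ wherever one of its terms does.

The map $T$ copies the potentials, and it computes the messages out of $c$ from coordinates on which $g_c$ equals $u$. So $T(g_c)$ agrees with $T(u)$ on $\theta_c$, $\theta_i$ and $m_{c\to i}$ for every $i\in s(c)$. Therefore $f_i$ agrees with $T(u)$ on $\theta_i$, and on $\theta_c$ and $m_{c\to i}$ for every $c\ni i$. In turn, $g'_c$ agrees with $T(u)$ on $\theta_c$ and, for every $j\in s(c)$, on $\theta_j$ and all messages into $j$.
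\end{proof}

The remaining proof is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Pad each variable to $d$ states by repeating a state, and each low rank potential to $R$ terms by repeating a term. Pad each factor to $r$ arguments, where a table ignores the extra arguments and a low rank potential has $\psi=0$ on them. With $n=0$ at the extra arguments, the messages at the original states are unchanged.

Use features $f_i=[\theta_i,m_1,\dots,m_\Delta]$ and $g_c=[\theta_c,n_1,\dots,n_r]$. Here $m_q$ holds the message into $i$ from its $q$th neighbor, and $n_p$ holds $n_{j\to c}$ for the $p$th neighbor $j$ of $c$. All these blocks are zero in the input, and unused blocks stay zero. Formula \eqref{eq:mp} or \eqref{eq:lowrank} gives the new message to the $p$th neighbor as $\mu_p(g_c)$, for a function $\mu_p$ that is the same for all factors. As in the proof of Lemma~\ref{lem:T}, it is a ReLU network of the stated size.

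Take $\Mcal_{\rm VF}=[g_c,f_i]$ and $\Mcal_{\rm FV}=[\theta_i,\mu_1(\tilde g_c),\dots,\mu_r(\tilde g_c)]$. Write $e_p\otimes v$ for the vector with $v$ in block $p$ and zeros elsewhere. Since $n_{i\to c}$ is a sum of blocks of $f_i$ determined by $q$, there are matrices $\Qcal$ depending only on $(p,q)$ for which \eqref{eq:fgnn} reads
\[
 \tilde g_c=\max_{i\in s(c)}\,[\theta_c,\ e_p\otimes n_{i\to c}],\qquad
 \tilde f_i=\max_{c\ni i}\,[\theta_i,\ e_q\otimes\mu_p(\tilde g_c)].
\]
All values are non-negative, so the zeros are lower bounds, and every used block is supplied exactly by its own edge. Thus $\tilde g_c$ holds the current $n_{i\to c}$, and $\tilde f_i$ holds the updated messages. After $k$ layers, the belief $b_i$ is the sum of the blocks of $f_i$.
\end{proof}

\end{document}
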